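# Modular Model Checking of Recursive Programs with Arrays and Uninterpreted Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an SMT-based algorithm for safety of recursive programs over linear integer arithmetic, uninterpreted integer functions and extensional one-dimensional integer arrays. It analyzes one procedure at a time and infers only quantifier-free facts, in a language with division by constants and the array witness *diff*. It terminates for every bound on the call-stack, whichever models and interpolants the solver returns, and so it finds a counterexample whenever there is one. Earlier guarantees of this kind rest on finite Model Based Projection, which this theory does not have. We introduce *budgeted projection*, which is exact for all contexts that use at most $N$ addresses. It has a finite image and, with iterated *diff* terms abbreviated, is computable in time polynomial in its input and $\log N$. When $N$ bounds the size of the call trees within the stack bound, the algorithm makes $2^{N^{O(1)}}$ SMT queries and can return a bounded proof of that size. Some programs need quantifier-free bounded proofs of size $2^{\Omega(N)}$. No decidable extension of the language removes the need for a budget.

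## 1 Introduction

We study *safety* of recursive programs that use memory. Verifiers model the heap by arrays, pointers and indices by integers, and operations they do not interpret by uninterpreted functions. Safety is undecidable for such programs. What one can ask of a model checker is that it decides safety for each bound on the call-stack, and leaves behind procedure summaries that may generalize to all bounds.

The algorithm RecMC of Komuravelli, Gurfinkel and Chaki [1], the basis of Spacer, approaches this without inlining. It keeps over- and under-approximations of each procedure. It makes them quantifier-free by *Model Based Projection* (MBP), which covers an existential formula by finitely many quantifier-free under-approximations. Quantifier-free facts can be negated and tested for inductiveness by a decision procedure, and finiteness is the source of termination. But a finite MBP amounts to quantifier elimination, and [1] leaves arrays and uninterpreted functions as an open problem.

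Later work gave up one of the two properties. The array projection of [2] replaces hidden indices by their values in a model. Its image is infinite, and its authors point out that termination is then not guaranteed even for a fixed bound. Quic3 [3] restores progress for transition systems by using quantified lemmas, for which the induction check is undecidable. The usual substitutes for quantifier elimination, *covers* or uniform interpolants [6], do not exist even for integer difference logic with one uninterpreted function [7].

In this paper, we obtain both properties. Our main insight is that a projection need not be an under-approximation. It only has to be indistinguishable from one *by the rest of a bounded execution*. Such an execution touches at most $N$ addresses, for a number $N$ known in advance. A hidden address with few possible values can be named by one of finitely many terms. A hidden address with many possible values can be moved away from all the others, and the accesses to it can be forgotten.

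In summary, for programs over integer arithmetic, integer functions and one-dimensional integer arrays, we give:

- (a) a modular algorithm with quantifier-free facts that decides bounded safety (Theorems 1 and 2), to our knowledge the first for this theory;
- (b) a finite-image budgeted projection (Theorem 2), and from it interpolants that are uniform for all formulas up to a given number of addresses (Corollary 1);
- (c) a worst-case bound that does not depend on the solver's choices (Theorem 3), and a lower bound on quantifier-free proofs that matches it up to the polynomial in the exponent (Theorem 4);
- (d) a proof that the budget cannot be avoided in any decidable extension of the language (Theorem 5).

The results are theoretical, and we report no implementation.

## 2 Overview

Consider a procedure with parameters $a,m$, a local variable $i$, and the body
$$0\le i<m\ \wedge\ a[i]=0 .$$
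Substituting model values for $i$ yields infinitely many facts $m>k\wedge a[k]=0$. No finite set of quantifier-free under-approximations covers the body. With budget $N$, our projection instead returns one of
$$m>N^2,\qquad\text{or}\qquad m>k\ \wedge\ a[m-1-k]=0\quad(0\le k<N^2).$$
The first formula does not imply that $a$ contains a zero. Suppose, though, that it is satisfiable together with a context that touches at most $N$ addresses. Some index below $m$ is untouched. We may write a zero there, in $a$ and in every array that the context relates to $a$. So the body itself is satisfiable with the context.

Three difficulties arise in general.

First, hidden addresses constrain each other, and may be computed from values that are read at other hidden addresses. We move all of them at once along a single arithmetic progression.

Second, the context may relate arrays that the procedure does not. For example, $a[i]=0\wedge b[i]=1$ leaves $i$ no freedom if the context says $b=wr(a,j,v)$. We distinguish two cases. If $a$ and $b$ differ in few positions, *diff* can name $i$. If they differ in many, we record this, and no small context can relate them.

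Third, facts become contexts for other facts. Projection must therefore never increase the number of addresses. Interpolants may mention any number of addresses, so we organize the search so that they are never projected.

## 3 Preliminaries

**Formulas.** There are two sorts, interpreted as $\mathbb Z$ and as the functions $\mathbb Z\to\mathbb Z$. Terms are built from variables, linear arithmetic, division by positive constants, reads $a[s]$, writes $wr(a,s,u)$, uninterpreted functions $f:\mathbb Z^r\to\mathbb Z$, and $\mathit{diff}(a,b)$. The last is any function that returns a position where $a$ and $b$ differ, if there is one [10]. Atoms are equalities of either sort, inequalities, and divisibility by constants.

*Formula* means quantifier-free formula. Sizes are measured on DAGs with binary numerals. Satisfiability is decidable, and models can be given by finite tables with default values. Outside its table, *diff* returns the first difference in the order $0,1,-1,\dots$

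Let $\mathrm{dist}(a,b)$ be the number of positions where $a$ and $b$ differ. Following [11, 19], put
$$b^{(0)}=b,\qquad \mathit{diff}_j(a,b)=\mathit{diff}(a,b^{(j-1)}),\qquad b^{(j)}=wr\big(b^{(j-1)},\mathit{diff}_j(a,b),a[\mathit{diff}_j(a,b)]\big).$$
If $\mathrm{dist}(a,b)=d$ is finite, then $\mathit{diff}_1,\dots,\mathit{diff}_d$ list the differences. The formula $a\ne b^{(D)}$ expresses $\mathrm{dist}(a,b)>D$.

**Cubes.** A *cube* is a conjunction of the following, where $s,\bar s,u,a,b$ are variables:

- *rows* $t\ge0$, $t=0$ and $t\in\mathbb Z$, where $t$ is an affine form with rational coefficients in integer variables;
- *lookups* $u=a[s]$ and $u=f(\bar s)$;
- *links* $a=_J b$, stating that $a$ and $b$ agree outside the values of a finite set $J$ of integer variables;
- *separations* $a\mathbin\#b$.

An *address* is a variable that occurs as an index or argument of a lookup, or in some $J$. The *weight* $\|A\|$ of a cube $A$ is its number of addresses. Two arrays are *linked* if a possibly empty chain of links joins them. We write $M\models_D A$ if $M$ satisfies $A$ when $a\mathbin\#b$ is read as $\mathrm{dist}(a,b)>D$.

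A cube is *consistent* if no separated pair is linked and its other conjuncts are jointly satisfiable. Linked arrays can differ only at values of addresses. Hence
$$M\models_D A\ \text{ and }\ D\ge\|A\|\quad\text{imply that } A \text{ is consistent.}\tag{1}$$

With fresh existential variables, any *diff*-free formula can be *flattened* in polynomial time to a positive Boolean combination of rows, lookups and links. For example, $b=wr(a,s,u)$ becomes $b=_{\{s\}}a\wedge u=b[s]$, and $a\ne b$ becomes two lookups at a fresh address with different values.

**Facts.** A *fact* over $\bar y$ is a triple $(E,\theta,D)$. Here $E$ is a cube over $\bar y$ and auxiliary integer variables, $\theta$ maps each auxiliary variable to a term over $\bar y$, and $D$ is a number, the *threshold*.

A fact denotes a formula over $\bar y$: apply $\theta$, clear denominators, express links by writes, and replace $a\mathbin\#b$ by $a\ne b^{(D)}$. If $M$ satisfies this formula, then $M\models_D E$ once each auxiliary variable is given the value of its term.

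**Programs.** As in [1], a program $\mathcal A$ is a finite list of procedures. A procedure $P$ has parameters $\bar v_P$, local variables, and a body $\beta_P$ in which calls $\Sigma_R(\bar x)$ occur only positively. The uninterpreted functions are shared by all procedures. Bodies are *diff*-free. We assume that they are flattened and that the arguments of each call are distinct variables. A *path* of $P$ is a conjunction of atoms and calls of $\beta_P$ that propositionally implies $\beta_P$. Its atoms form a cube.

The property is folded into a procedure *Main*, which has no parameters, is never called, and terminates exactly on the violations.

A *call tree* has a procedure and one of its paths at each node, and at most one child for each call on that path. The parameters of a child are identified with the arguments of its call, and all other variables are renamed apart. The tree is *complete* if every call has a child. Its *size* is the total size of the procedures at its nodes.

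The program is *unsafe for bound $n$* if some complete call tree, rooted at *Main* and of height at most $n$, has jointly satisfiable path cubes. Otherwise it is *safe for $n$*.

Given formulas $O(P,b)$ over $\bar v_P$, write $[\beta_P]^{b}$ for the body with each $\Sigma_R$ replaced by $O(R,b)$, where $O(R,-1)=\bot$. These formulas are a *bounded proof* for $n$ if $O(\mathit{Main},n)$ is unsatisfiable and $[\beta_P]^{b-1}\Rightarrow O(P,b)$ for all $P$ and $0\le b\le n$. By induction on height, a bounded proof implies safety for $n$.

A *budget* for $n$ is a number $N$ that is at least $n+1$, at least $|\mathcal A|$, and at least the size of every call tree of height at most $n$. If paths contain at most $c\ge1$ calls, then $|\mathcal A|(1+c+\dots+c^n)$ is a budget.

## 4 Model Checking with a Budget

In this section, we specify what we need from a projection and give the algorithm. Section 5 constructs the projection.

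**Budgeted projection.** The input is a cube $A$, a list $\bar y$ of *visible* variables, numbers $N,D$ with $\|A\|\le N\le D$, and a model $M\models_{D+N}A$. We count $\bar y$ among the variables of $A$. A *budgeted projection* returns a fact $\mathit{Proj}_N(A,\bar y,D,M)=(E,\theta,D)$ over $\bar y$. The cube $E$ uses only variables of $A$, and:

- **(P1)** $M$ satisfies the formula of the fact.
- **(P2)** $\|E\|\le\|A\|$.
- **(P3)** Let $C$ be a cube of weight at most $N$ that shares only visible variables with $A$. If $E\wedge C$ is consistent, then so is $A\wedge C$.
- **(P4)** For fixed $A,\bar y,N,D$, there are finitely many possible results.

**Bounded safety.** We keep sets $\sigma(P,b)$ of *summary facts*, which are arbitrary formulas over $\bar v_P$. We also keep sets $\rho(P,b)$ of *reachability facts*, which are facts in the sense of Section 3. Put
$$O(P,b)=\bigwedge_{b'\ge b}\bigwedge\sigma(P,b'),\qquad U(P,b)=\bigvee_{b'\le b}\bigvee\rho(P,b').$$
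Unlike in [1], $U(P,b)$ may contain unreachable states.

To decide safety for $n$, we fix a budget $N$, empty $\rho$, and run Check$(\mathit{Main},\top,n)$ from Fig. 1. The answer is UNSAFE if $\rho(\mathit{Main},n)$ is then non-empty, and SAFE otherwise.

```
Check(P, q, b)
 1  loop
 2    if [β_P]^(b-1) ∧ q ∧ ¬U(P,b) is unsatisfiable then          (Sum)
 3      add to σ(P,b) any formula ψ over v_P such that
            [β_P]^(b-1) ⇒ ψ   and   ψ ∧ q ⇒ U(P,b)
 4      return
 5    M := a model of the formula in line 2
 6    choose a path φ ∧ Σ_R1(x_1) ∧ … ∧ Σ_Rc(x_c) of P
          with M ⊨ φ and M ⊨ O(R_i,b-1)(x_i) for all i
 7    j := the least i with M ⊭ U(R_i,b-1)(x_i), or c+1 if there is none
 8    for i < j, choose a fact r_i of U(R_i,b-1) with M ⊨ r_i(x_i)
 9    A := φ ∧ r_1(x_1) ∧ … ∧ r_(j-1)(x_(j-1))
10    if j = c+1 then                                             (Reach)
11      add Proj_N(A, v_P, (2n+1-b)N, M) to ρ(P,b); return
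12    Check(R_j, Proj_N(A ∧ q, x_j, bN, M), b-1)                  (Query)
```

**Fig. 1.** The bounded safety routine. In lines 9–12, facts stand for their cubes. Their auxiliary variables are renamed apart in a fixed way, and $M$ gives them the values of their terms. The query in line 12 is renamed to the parameters of $R_j$.

The *query* $q$ asks for a behavior of $P$ that satisfies $q$ and is not yet in $U(P,b)$.

**Sum** records that there is none. The formula $\psi$ may be any interpolant between $[\beta_P]^{b-1}$ and $\neg q\vee U(P,b)$. The latter formula is itself a legal choice, so no interpolation procedure is required. When $q$ is disjoint from $U(P,b)$, this is the rule of [1].

**Reach** adds a new reachability fact when every call on a path is covered by a known one.

**Query** passes the first uncovered call to its callee. Summary facts influence the choice of $M$, but they never enter the cube that is projected.

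**Main loop.** We run the routine for $n=0,1,\dots$, keeping $\sigma$. After each SAFE answer we apply the induction check of [1]. Each $\psi\in\sigma(P,n)$ with $[\beta_P]^n\Rightarrow\psi$ is copied to $\sigma(P,n+1)$. If all are copied, the program is safe for every bound. Every SMT query is quantifier-free and contains a single procedure body.

**Theorem 1.** *With any budgeted projection, and for all choices of models, paths, facts and interpolants, the bounded safety routine terminates with the correct answer. If it answers SAFE, then $O$ is a bounded proof. The main loop is sound and answers UNSAFE on every unsafe program.*

All proofs are in the Appendix. On a safe program, the main loop may run forever.

## 5 Budgeted Projection

We construct $\mathit{Proj}_N(A,\bar y,D,M)$ in four steps. The first two adapt known techniques for arrays [2, 12, 13]. The third is where the budget is used. The fourth is a model-guided form of integer Gaussian elimination in the style of [14].

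**Step 1: arrange the addresses.** From each set of addresses with the same value in $M$, choose a representative. Add rows equating the others to it, and use it in all their address positions. Add rows that order the representatives strictly, as in $M$.

Whenever several lookups have the same address tuple and the same value in $M$, equate their value variables by a chain of rows. This applies even to lookups in different arrays. Call the result $A_1$.

**Step 2: remove the hidden arrays.** For an address $s$, write $c\approx_s c'$ if a possibly empty chain of links of $A_1$, none with $s\in J$, joins $c$ and $c'$. The cube $A_2$ consists of:

- all rows, all function lookups, and all lookups in visible arrays;
- for each lookup $u=c[s]$ in a hidden array, a lookup $u=a[s]$ with $a\approx_s c$ visible, if there is such an $a$;
- for each pair $a,b$ of distinct linked visible arrays, the link $a=_Jb$, where $J$ is the set of addresses at which they differ in $M$;
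- for each separation $c\mathbin\#c'$, a separation $a\mathbin\#a'$ with $a,a'$ visible and linked to $c,c'$ respectively, if there are such arrays.

**Step 3: name or move the addresses.** We maintain a set of *named* integer variables $z$, each with a term $\theta(z)$ over $\bar y$ that has the value of $z$ in $M$. Initially, the visible integer variables name themselves.

Write $t^\circ$ for the linear part of $t$. Let $V$ be the space of rational vectors $g$, indexed by the integer variables of $A$, that vanish on the named variables and have $t^\circ(g)=0$ for each current equality $t=0$. A variable is *determined* if it vanishes on $V$. Equivalently, the equalities express it as an affine form in named variables.

A *direction* is an integer vector $g\in V$ with $t^\circ(g)\in\mathbb Z$ for each row $t\in\mathbb Z$. To *freeze* a row $t\ge0$ is to replace it by the equality $t=M(t)$.

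The following rules name further variables. Addresses are now those of $A_2$.

- **(a)** If all addresses of a lookup are named, name its value variable by the corresponding term $a[\theta(s)]$ or $f(\theta(\bar s))$.
- **(b)** Suppose that $s\in J$ for a link $a=_Jb$, or that $a$ and $b$ both have a lookup at $s$. If in $M$ they differ at $s$ and $\mathrm{dist}(a,b)\le D$, name $s$ by a term $\mathit{diff}_j(a,b)$, $j\le \mathrm{dist}(a,b)$, that has its value.
- **(c)** If an address is determined, name it by the affine form that expresses it, written with division by a constant.

Apply the rules exhaustively. The addresses that remain unnamed are *floating*. Choose a direction $g$ that is non-zero on all of them, using Lemma 1 in Appendix B. If nothing floats, take $g=0$. If some row $t\ge0$ has $M(t)+N^2t^\circ(g)<0$, freeze it and start again from the rules.

When there is no such row, form $A_3$ as follows:

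- delete every lookup that has a floating address;
- for any two deleted lookups $u=a[s]$ and $u'=b[s]$ with $M(u)\ne M(u')$, add $a\mathbin\#b$;
- replace each row $t\ge0$ by $t+N^2\min(0,t^\circ(g))\ge0$.

**Step 4: eliminate the unnamed variables.** They now occur only in rows. While some unnamed $x$ is not determined, choose a direction $g$ with $g_x\ne0$ and do one of the following.

- If some inequality has $t^\circ(g)\ne0$, choose the sign of $g$ so that one has $t^\circ(g)<0$. Add to $M$ the largest integer multiple of $g$ that preserves all inequalities. Then freeze an inequality with $M(t)+t^\circ(g)<0$.
- Otherwise, add to $M$ an integer multiple of $g$ that makes $0\le M(x)<|g_x|$, and add the row $x=M(x)$.

Next, apply Gauss–Jordan elimination to the equalities, with the unnamed variables ordered first. All of them become pivots. Substitute the expression for each pivot into all other rows. For each unnamed $x$, replace its equation $x=t$ by $t\in\mathbb Z$.

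Finally, round the constant of each inequality down to a multiple of $1/d$, where $d$ is the least common denominator of its linear part. This does not change its integer solutions. The resulting cube is $E$.

**Theorem 2.** *Steps 1–4 define a budgeted projection. If each $\mathit{diff}_j$ is stored as one symbol with $j$ in binary, the result has size polynomial in $|A|$ and $\log D$, whatever $M$ is. It is computed without an oracle, in time polynomial in $|A|$, $\log D$ and $|M|$.*

For a solver that knows only *diff*, each $\mathit{diff}_j$ and each separation expands to $O(D)$ terms. Without arrays, nothing needs to be expanded.

**Complexity.** A polynomial increase in size at each level of the call-stack could compound. We show that it does not, because the linear parts of all rows come from a single linear system for the underlying call tree.

**Theorem 3.** *Let $N$ be a budget for $n$, and use the projection above. Every query and reachability fact has size $N^{O(1)}$, even when expanded. The bounded safety routine makes $2^{N^{O(1)}}$ satisfiability checks, whichever choices it makes. If it starts from empty $\sigma$ and Sum always chooses $\neg q\vee U(P,b)$, then any bounded proof it returns has size $2^{N^{O(1)}}$.*

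The bound is singly exponential in $|\mathcal A|$ and $n$ when each path has at most one call. It is doubly exponential in general.

**Interpolation.** Although covers do not exist, one interpolant serves all formulas up to a given number of addresses. Function symbols count as shared.

**Corollary 1.** *For every diff-free formula $\varphi(\bar x,\bar y)$ and every $N\ge1$, there is a disjunction $\Psi(\bar y)$ of $2^{(|\varphi|+\log N)^{O(1)}}$ facts such that $\varphi\Rightarrow\Psi$ and the following holds. If $\chi(\bar y,\bar z)$ is diff-free, has at most $N$ addresses when flattened, and is unsatisfiable with $\varphi$, then it is unsatisfiable with $\Psi$.*

## 6 Lower Bounds

The exponential in Theorem 3 is unavoidable for any algorithm that returns quantifier-free bounded proofs in our language. The argument uses periodicity, as does the lower bound for quantifier elimination in [15].

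**Theorem 4.** *There are two fixed safe programs over integer arithmetic, with least budgets $N=\Theta(n)$ and $N=\Theta(2^n)$, for which every bounded proof for $n$ has size $2^{\Omega(N)}$.*

One might hope to remove the budget by adding symbols, just as *diff* restores interpolation. Call a language a *decidable extension* if it contains our formulas, is effectively closed under Boolean operations, and has decidable satisfiability. It is interpreted in expansions of our structures, and each structure must have at least one expansion.

A *cover* of $\varphi(x,y)$ is a formula $\psi(y)$ that follows from $\varphi$ and is unsatisfiable with each $x$-free, *diff*-free formula of Section 3 that is unsatisfiable with $\varphi$. A finite projection that is exact for all contexts would give a cover, namely the disjunction of its image.

**Theorem 5.** *There is a formula over integer arithmetic and uninterpreted functions that has no cover in any decidable extension.*

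## 7 Related Work

Bounded safety over our theory can be decided by inlining, as in Corral [18], and summaries can be extracted from an unrolling by interpolation, as in Whale [20]. These methods send a tree of procedure bodies to the solver. The closest modular algorithms are [2] and [3], discussed in Section 1. We keep the quantifier-free setting of [2], extended by *diff* and division, and obtain the termination guarantee that is missing there.

Tsukada and Unno [4, 5] showed that a finite MBP does not by itself make the published versions of Spacer refutationally complete. They gave complete variants for theories that have a finite MBP. We therefore do not rely on the termination argument of [1]. Our search is related to theirs and to tabulation [16, 17]. It closes a query once the known reachability facts contain all of its answers.

Covers were introduced by Gulwani and Musuvathi [6]. They fail for functions with integer difference logic [7], on essentially the example of Section 2, and for arrays with *maxdiff* [8]. Theorem 5 shows that, for functions with integer arithmetic, no decidable enrichment of the language helps. Raya and Ringeissen [9] obtain uniform interpolants for an array fragment with cardinality constraints and unordered indices. Ordinary interpolation with *diff* is due to Bruttomesso, Ghilardi and Ranise [10], with further procedures in [11, 19]. Those procedures use both formulas, whereas Corollary 1 uses only a bound on the second.

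For pure integer arithmetic, singly exponential elimination of a quantifier block is due to Haase et al. [15] and to Chistikov, Mansutti and Starchak [14], the latter building on Weispfenning and Bareiss. Step 4 lets a model make choices like those that [14] guesses.

## 8 Conclusion

Modular, quantifier-free model checking can be complete for counterexamples even in a theory that has neither quantifier elimination nor covers. For integer arithmetic with uninterpreted functions and arrays, it suffices to project exactly for contexts of bounded weight.

Our construction does not treat nested arrays, constant arrays or finite index sorts. It also remains to be seen whether small budgets, raised on demand, make the method effective in practice.

## Appendix A. Soundness and Termination (Proof of Theorem 1)

Each projected fact has an underlying call tree. The tree of a fact from line 11 has the chosen path at its root and the trees of $r_1,\dots,r_c$ below it. It is complete and has height at most $b$. The tree of a query from line 12 extends the tree of $q$ by the chosen path and the trees of $r_1,\dots,r_{j-1}$. It is rooted at *Main* and has height at most $n$. The initial query has the empty tree.

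**The projections are defined.** By (P2) and induction, the weight of a projected cube is at most the sum of the weights of the paths in its tree. This sum is at most $N$.

The facts $r_i$ have thresholds at least $(2n+2-b)N$, as line 11 requires. Line 12 is reached only for $b\ge1$, and requires thresholds at least $(b+1)N$. This is the threshold of $q$, unless $q=\top$, and the $r_i$ meet it because $b\le n$.

**SAFE is correct.** Each $\psi\in\sigma(P,b')$ follows from $[\beta_P]^{b'-1}$ when it is added. This remains true, since $O$ only gets stronger and calls occur positively. For $b\le b'$ we have $O(R,b-1)\Rightarrow O(R,b'-1)$, so $\psi$ also follows from $[\beta_P]^{b-1}$. Hence $[\beta_P]^{b-1}\Rightarrow O(P,b)$ always holds.

If the initial invocation ends in Sum, then $q=\top$ and $U(\mathit{Main},n)=\bot$. The added formula is then unsatisfiable, and $O$ is a bounded proof.

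**UNSAFE is correct.** The fact for *Main* contains no arrays, and its cube is satisfiable by (P1). So this cube is consistent. We expand its tree from the root, maintaining a consistent conjunction of the path cubes of the expanded nodes and the fact cubes of the frontier nodes.

Take a frontier node with fact cube $E$, obtained by projecting $A$. Let $C$ be the rest of the conjunction. After renaming apart, $C$ shares with $A$ only the arguments of that node's call. By (P2), $\|C\|\le N$. By (P3), $A\wedge C$ is consistent, and this expands the node.

In the end only path cubes remain. They contain no separations, so they are jointly satisfiable.

**Termination.** There are finitely many paths. By (P4) and induction on increasing $b$, only finitely many triples $(P,r,b)$ with $r\in\rho(P,b)$ are possible. Let their number be $K_\rho$. By induction on decreasing $b$, only finitely many triples $(P,q,b)$ can be arguments of Check. Let their number be $K_q$.

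Call $(P,q,b)$ *closed* if $O(P,b)\wedge q\Rightarrow U(P,b)$. A closed triple stays closed, and Sum closes the triple of its invocation. Line 12 never passes a closed triple, because at $\bar x_j$ the model $M$ satisfies the new query, $O(R_j,b-1)$ and $\neg U(R_j,b-1)$. Invocations with the same bound are never nested. So at most $K_q$ invocations end in Sum.

A fact added by Reach is new, since $M$ satisfies it and falsified $U(P,b)$. So at most $K_\rho$ invocations end in Reach. At most $n+1$ invocations are active at any time. Each iteration of the loop either ends an invocation or starts one. The total number of iterations is therefore at most
$$2\,(K_\rho+K_q+n+1).\tag{2}$$

Finally, if the induction check succeeds, then $O(\cdot,n)$ is inductive and excludes *Main*, so the program is safe. Otherwise the bound increases. An unsafe program is thus eventually checked at a bound for which it is unsafe. ∎

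## Appendix B. Correctness of the Projection (Proofs of Theorem 2 and Corollary 1)

**Lemma 1 (Directions).** *Let $W$ be a set of variables, none of them determined. A direction that is non-zero on all of $W$ can be computed in polynomial time from the linear parts of the rows.*

*Proof.* Compute a basis $g_1,\dots,g_r$ of $V$. For $x\in W$, the $x$-coordinate of $\sum_i\tau^ig_i$ is a non-zero polynomial in $\tau$ of degree at most $r$. Some $\tau\in\{0,\dots,r|W|\}$ is a root of none of these polynomials. Multiply the resulting vector by a common denominator of its entries and of its values under the linear parts of the integrality rows. ∎

In the next two lemmas, $C$ is as in (P3).

**Lemma 2 (Hidden Arrays).** *$M\models_DA_2$. If $A_2\wedge C$ is consistent, then so is $A\wedge C$.*

*Proof.* Clearly $M\models_{D+N}A_1$. Distinct addresses of $A_1$ have distinct values, so $c\approx_sc'$ implies that $c$ and $c'$ agree at $s$ in $M$. Hence the moved lookups hold in $M$. Linked arrays differ only at the at most $N$ values of addresses. Hence the new links hold, and each new separated pair has distance greater than $D$.

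Let $M'$ satisfy $A_2\wedge C$, ignoring separations. The order rows give the addresses of $A_1$ distinct values in $M'$. For each address $s$, assign a value to each $\approx_s$-class:

- If the class contains a visible array $a$, take $M'(a[s])$. Two visible arrays of the class agree at $s$ in $M$. So $s$ is not in the set $J$ of their link in $A_2$, and they agree at $s$ in $M'$.
- Otherwise, if $A_1$ has a lookup $u=c[s]$ with $c$ in the class, take $M'(u)$. All such lookups have the same value in $M$, so Step 1 equated their value variables.
- Otherwise, take $0$.

Now redefine each hidden array $c$. At $M'(s)$ it takes the value of its $\approx_s$-class. Elsewhere it copies a visible array linked to it in $A_1$, or is $0$ if there is none. The choice of visible array does not matter, by the links of $A_2$. All lookups and links of $A_1$ now hold, and therefore so do those of $A$. Nothing in $C$ has changed.

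It remains to check the separations. Hidden arrays do not occur in $C$, and $A$ and $A_2$ link the same visible pairs. So two arrays that are not hidden are linked in $A\wedge C$ exactly when they are linked in $A_2\wedge C$. This settles the separations of $C$.

A separated pair $c,c'$ of $A$ is not linked in $A$, by (1). A chain joining them in $A\wedge C$ would therefore pass through visible arrays linked in $A$ to $c$ and to $c'$. Step 2 would then have added a separation whose two arrays are linked in $A_2\wedge C$. This contradicts consistency. ∎

**Lemma 3 (Moving Addresses).** *$M\models_DA_3$, and unnamed variables occur only in the rows of $A_3$. If $A_3\wedge C$ is consistent, then so is $A_2\wedge C$.*

*Proof.* Each restart of Step 3 removes an inequality, so the step ends. Frozen rows hold in $M$ by definition. Shifted rows hold because no row remains to be frozen. An added separation concerns arrays that differ in $M$ at a floating address at which both have a lookup. Rule (b) does not apply to that address, so their distance exceeds $D$.

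Linked arrays have distance at most $N\le D$, and they differ at every address of their link. So rule (b) names all addresses in links. Rule (a) names the value variable of each remaining lookup. This proves the first sentence.

Let $M'$ satisfy $A_3\wedge C$, ignoring separations. For $\lambda\in\{0,\dots,N^2\}$, let $M_\lambda$ be $M'$ with $\lambda g$ added to the integer variables of $A$. Named variables and the variables of $C$ keep their values. Equalities and integrality rows are preserved, since $g$ is a direction. Frozen rows imply the inequalities they replaced. For every other inequality,
$$M_\lambda(t)=M'(t)+\lambda t^\circ(g)\ \ge\ M'(t)+N^2\min(0,t^\circ(g))\ \ge\ 0 .$$
So $M_\lambda$ satisfies $A_2\wedge C$, apart from the separations and the deleted lookups.

Since $g$ is non-zero on floating addresses, a floating address equals a given address of $C$ for at most one $\lambda$. There are at most $N^2$ such pairs. Fix a $\lambda$ for which no pair coincides. By the order rows, each floating address also differs from every other address of $A_2$.

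We now change the functions and arrays of $M_\lambda$:

- For each deleted lookup $u=f(\bar s)$, set $f$ at $M_\lambda(\bar s)$ to $M_\lambda(u)$.
- For each deleted lookup $u=a[s]$, and each array variable $c$ linked to $a$ in $A_3\wedge C$, set $c$ at $M_\lambda(s)$ to $M_\lambda(u)$.

These updates do not conflict. Two updates of $f$ at one point come from lookups with the same address tuple. They have the same value in $M$, so Step 1 equated their value variables. Two updates of one array cell come from lookups $u=a[s]$ and $u'=b[s]$ with $a,b$ linked in $A_3\wedge C$. By consistency, $a\mathbin\#b$ was not added. So $M(u)=M(u')$, and again Step 1 equated $u$ and $u'$.

The deleted lookups now hold. No other lookup of $A_2\wedge C$ has an address with the value of a floating one, so those lookups still hold. Linked arrays received identical updates, so all links still hold. Finally, $A_2$ has the same links as $A_3$, and its separations are among those of $A_3$. ∎

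**Lemma 4 (Arithmetic).** *Step 4 ends after at most one round per variable, and $M\models_DE$. Every integer solution of the rows of $E$ extends to an integer solution of the rows of $A_3$.*

*Proof.* Each round keeps all rows true in $M$ and leaves the named variables unchanged. It adds an equality with $t^\circ(g)\ne0$, so the dimension of $V$ drops. The rows only get stronger.

At the end $V=0$. So the columns of the unnamed variables are linearly independent, and these variables all become pivots. Given a solution of the rows of $E$, assign to each unnamed $x$ the value of its expression $t$. It is an integer by the row $t\in\mathbb Z$. The extended assignment satisfies all rows as they were before the substitution. ∎

**Main proof.** Lemmas 2–4 give $M\models_DE$, and each $\theta(z)$ has the value of $z$ in $M$. This proves (P1). No step introduces an address, which proves (P2). The cubes $E$ and $A_3$ have the same lookups, links and separations, and unnamed variables do not occur in $C$. So Lemmas 4, 3 and 2, in this order, prove (P3).

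For the size, note that no linear part changes before the final elimination. The rows added before it have linear parts $x$ or $x-x'$. By Lemma 1, all directions have size polynomial in $|A|$.

A row is shifted at most once and frozen at most once. Either operation changes its constant by at most $N^2|t^\circ(g)|$, for the current $g$. An added row $x=M(x)$ has a constant of magnitude below $|g_x|$. An equality with an integer solution has a constant whose denominator divides the common denominator of its linear part.

Gaussian elimination is polynomial, and rule (b) uses indices $j\le D$. So the result has size polynomial in $|A|$ and $\log D$, independently of $M$. This proves (P4).

For the running time, distances are read off the tables of $M$, and a finite distance is at most $|M|$. Each round of Step 4 adds polynomially many bits to the values in $M$. All other work is linear algebra and graph search, repeated polynomially often. ∎

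**Proof of Corollary 1.** Flatten $\varphi$, and increase $N$ to its number of addresses if necessary. Let $\Psi$ be the disjunction of all facts $\mathit{Proj}_N(A,\bar y,2N,M)$, where $A$ is a path of $\varphi$ and $M\models A$. Theorem 2 bounds their number, and (P1) gives $\varphi\Rightarrow\Psi$.

If $\Psi\wedge\chi$ is satisfiable, then $M'\models_{2N}E\wedge C$ for some $M'$, some such fact with cube $E$, and some path $C$ of $\chi$. By (1), $E\wedge C$ is consistent. By (P3), $A\wedge C$ is satisfiable, and hence so is $\varphi\wedge\chi$. ∎

## Appendix C. Complexity (Proof of Theorem 3)

Consider a fact and its call tree from Appendix A. The tree has at most $N$ nodes, with one projection for each. Let $X$ be its set of integer variables, so $|X|\le N$.

Projection creates no variables and does not increase the number of lookups. It adds at most $3N$ rows. The links and separations it returns concern pairs of visible arrays. So the fact has $N^{O(1)}$ conjuncts, and it remains to bound the numbers in them.

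**Linear parts.** Call a linear form on $\mathbb Q^X$ *basic* if it is a variable, a difference of two variables, or the linear part of a row of a path in the tree. We claim that each cube in the construction, with integer variables $Y\subseteq X$, has a subspace $L\subseteq\mathbb Q^X$ such that:

1. $L$ is the common kernel of some basic forms;
2. restriction to $Y$ maps $L$ bijectively onto the solutions of the cube's homogeneous equalities;
3. the linear part of each inequality and integrality row agrees on $L$ with a basic form.

The proof is by induction on the construction, with $X$ taken from the tree built so far.

Suppose a path is conjoined with earlier facts. Take the defining forms of all their subspaces, together with the linear parts of the path's equalities. The variables eliminated from an earlier fact are private to its tree. So a solution on $Y$ extends to them uniquely, and (2) holds.

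Step 1 adds rows with basic linear parts. Step 2 and shifting change no linear part. Each equality obtained by adding or freezing a row has a linear part that agrees on $L$ with a basic form, and we intersect $L$ with the kernel of that form.

The final elimination removes only determined variables from $Y$, which preserves (2). Substitution does not change a linear part on $L$. A new row $t\in\mathbb Z$ has a linear part that agrees on $L$ with the eliminated variable. This proves the claim.

After the final elimination, the non-pivot variables are coordinates on $L$. Every variable of $X$ is obtained from them as the unique solution of a linear system with basic rows. By Cramer's rule, its coefficients have $N^{O(1)}$ bits. Each equality of the fact expresses a pivot in these coordinates. The linear part of each other row is a basic form written in them. So all linear parts have $N^{O(1)}$ bits, with an exponent that does not depend on the number of projections.

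**Constants.** The directions and the multipliers of Gaussian elimination are computed from linear parts alone. So they too have $N^{O(1)}$ bits. If the constants in the input of a projection have magnitude at most $K$, those in its output have magnitude at most $2^{N^{O(1)}}(K+1)$. After at most $N$ projections, the magnitude is still $2^{N^{O(1)}}$.

The denominator of each constant divides the common denominator of its row's linear part. For inequalities this follows from rounding, and for the other rows from the existence of an integer solution. The affine forms of rule (c) come from Gaussian elimination on such rows, so they also have $N^{O(1)}$ bits.

**Counting.** Thresholds are at most $(2n+1)N$, so expanded facts have size $N^{O(1)}$. Hence $K_\rho,K_q\le2^{N^{O(1)}}$, and the bound (2) of Appendix A limits the number of satisfiability checks. Each formula $\neg q\vee U(P,b)$ has size $2^{N^{O(1)}}$, and at most $K_q$ of them are added. ∎

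## Appendix D. Size of Bounded Proofs (Proof of Theorem 4)

For triples $v=(p,y,x)$, let $\mathit{step}(v,v')$ be the formula
$$y'=2y\ \wedge\ \big((p=2p'\wedge x'=x)\ \vee\ (p=2p'+1\wedge x'=x+y)\big).$$
Consider the program
$$\begin{aligned}
\beta_{\mathit{Iter}}(v,v')&=\mathit{step}(v,v')\vee\big(\Sigma_{\mathit{Iter}}(v,v'')\wedge\Sigma_{\mathit{Iter}}(v'',v')\big),\\
\beta_{\mathit{Mul}}(p,x)&=\Sigma_{\mathit{Iter}}\big((p,y,0),(0,y',x)\big),\\
\beta_{\mathit{Main}}&=\Sigma_{\mathit{Mul}}(p,x)\wedge\Sigma_{\mathit{Mul}}(p,x')\wedge 0<x'-x<p .
\end{aligned}$$
Its least budget is $\Theta(2^n)$. Replacing the first recursive call by $\mathit{step}(v,v'')$ gives a second program, with least budget $\Theta(n)$. A step preserves $x+py$. So $\mathit{Mul}(p,x)$ implies $p\mid x$, and both programs are safe.

At bound $n-2$, *Iter* can perform $m$ steps, where $m=2^{n-2}$ in the first program and $m=n-1$ in the second. In both cases $m=\Theta(N)$. These steps take any $p$ with $1\le p<2^m$ to $0$.

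Let $\psi(p,x)=O(\mathit{Mul},n-1)$ in a bounded proof, and interpret all function symbols as zero. Fix $p$ with $1\le p<2^m$. Since $y$ is arbitrary, $\psi(p,\cdot)$ contains $p\mathbb Z$. It contains no other $x'$, for otherwise $x=p\lfloor x'/p\rfloor$ would satisfy $[\beta_{\mathit{Main}}]^{n-1}$. So it defines exactly $p\mathbb Z$.

Let $\Delta$ be the product of the divisors at all division and divisibility nodes of $\psi$. Then $\Delta\le2^{|\psi|}$. The formula has no array terms. Process its nodes in topological order, and let $\Delta'$ be the product of the divisors met so far. By induction, on each class $x=\Delta'k+r$, every processed term is an affine function of $k$ with integer coefficients, and every processed divisibility atom is constant.

So $\psi(p,\cdot)$ is eventually constant on each residue class modulo $\Delta$. This forces $p\mid\Delta$. Since $\Delta$ does not depend on $p$, every prime below $2^m$ divides it. By Chebyshev's bound, $|\psi|\ge\log_2\Delta=2^{\Omega(m)}$. ∎

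## Appendix E. The Budget Is Necessary (Proof of Theorem 5)

Fix a deterministic two-counter machine for which halting on a given input is undecidable. Read $\kappa(x)=(f_0(x),f_1(x),f_2(x))$ as its configuration at time $x$. Let $\varphi(x,y)$ say that $0\le x<y$ and that $\kappa(x+1)$ is not the successor of $\kappa(x)$. Let $H_k(y)$ say that $y\ge0$, that $\kappa(0)$ is initial for input $k$, and that $\kappa(y)$ is halting.

Suppose that $\psi(y)$ is a cover of $\varphi$ in a decidable extension. We show that $\neg\psi\wedge H_k$ is satisfiable exactly when the machine halts on $k$.

In a model of $\neg\psi\wedge H_k$, the formula $\varphi$ is false for every value of $x$. So $\kappa(0),\dots,\kappa(y)$ is a halting run.

Conversely, suppose the machine halts after $T$ steps. Let $\chi$ state that $y=T$ and list the configurations of the run. Then $\chi$ is satisfiable and $\varphi\wedge\chi$ is not. Hence $\chi$ implies $\neg\psi$, and it also implies $H_k$.

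Satisfiability in the extension would thus decide halting, a contradiction. ∎
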